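\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}

\begin{document}
\title{Two Checkpoints of a Residual Network Determine\\ the Entire Training Run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Neural Tangent Kernel (NTK) description of a wide network, the trained weights depend on the training history only through one number per input. We show that a Residual Network (ResNet) of finite width retains the whole history. Consider the ResNet of~\cite{LLY}, with softplus or sigmoid activation, width $m$ and any depth $L\ge2$. Suppose that mini-batch stochastic gradient descent processes $N$ examples in dimension $d$, counting repetitions, and that $m>4N+2d$. Under a generic condition on consecutive batches, the weights before and after training almost surely determine every input, every batch, their order, and the scalar multiplying each gradient. The weights may move arbitrarily far. For well-conditioned runs with batch size one and a finite list of candidate inputs, the recovery takes polynomial time and polynomially many bits. For a single pass at polynomial width, the order survives Gaussian noise of size $m^{-1/2}$ on each weight, up to logarithms for fixed data and depth, and this exponent is optimal.
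\end{abstract}

\section{Introduction}
A sufficiently wide network trains like a linear model whose kernel is the NTK~\cite{Jacot,Du}. At finite width the kernel moves. Huang and Yau~\cite{HY} described its motion by the neural tangent hierarchy (\textbf{NTH}). Li, Luo and Yip~\cite{LLY} carried the hierarchy over to the ResNet and proposed extending it to Stochastic Gradient Descent (\textbf{SGD}). The purpose of this program is to understand how a finite network differs from its kernel. Its theorems bound the size of the difference.

We ask what information the difference contains. In the linear model every gradient is evaluated at the initial weights. All visits to an input then merge into one coefficient, and two histories with the same totals give the same weights. In the network, each gradient is evaluated at the weights of the moment, so it depends on everything that came before. Could the history be read back from the weights? The question also arises outside the theory of wide networks. In federated averaging, in fine-tuning and in audits of training, an observer sees two checkpoints separated by many steps and wants to know what happened in between~\cite{FedAvg,PoL,Thudi}.

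In this paper we prove that the history can be read back completely. Let $\Delta_t$ be the change of the second weight matrix between time $t$ and the end of training, and let $u(x,\theta)$ be the output of the first layer. We show that, almost surely,
\[
x\text{ is in the batch used at time }t
\quad\Longleftrightarrow\quad
u(x,\theta_t)\text{ is in the row space of }\Delta_t .
\]
An input used later, and not at time $t$, fails this test, because the features will have moved by then. A second formula gives the coefficient of each gradient. The observer can therefore perform step $t$ and repeat the test.

Our results are as follows.
\begin{itemize}
\item Exact recovery holds at a width linear in the number of processed examples and independent of the depth (Theorem~\ref{thm:exact}). It does not require the loss, the labels, the step sizes or the data set to be known. A run of any length is determined by checkpoints spaced a constant multiple of $m$ examples apart (Corollary~\ref{cor:long}).
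\item For batch size one and a finite list of candidate inputs, the procedure runs in polynomial time on rounded weights (Theorem~\ref{thm:bits}).
\item For a single pass, the first correction to the NTK reveals the order under noise much larger than the update of a typical entry. We find the exponent of $m$ at which noise erases it (Theorem~\ref{thm:noise}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. The theorems are stated in Section~\ref{sec:main}, and the method is explained in Section~\ref{sec:tech}. Section~\ref{sec:disc} lists what remains open. The Appendix completes the proofs.

\section{Related Works}\label{sec:related}
Most guarantees for reconstructing data concern one gradient. A single input can be read from the gradient of a dense layer~\cite{Phong}. Wang, Lee and Lei~\cite{WLL} recover a batch from one gradient at random weights by tensor decomposition. SPEAR~\cite{SPEAR} and DAGER~\cite{DAGER} recover batches exactly from the low rank of a gradient. In particular, DAGER tests whether the embedding of a candidate token lies in the span of a gradient, and our test is of the same kind. In these guarantees all examples are evaluated at the same weights.

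For updates made of many steps, Dimitrov et al.~\cite{FedAvg} give an empirical attack based on simulation. Reconstruction from a trained network has been based on stationarity conditions~\cite{Haim} and on the infinite width limit~\cite{Loo}. Both describe the training set without its order. That a trained matrix is a sum of outer products of all past activations and errors is classical, and is emphasized in~\cite{Irie}. Thudi et al.~\cite{Thudi} showed that SGD steps can be approximately forged with other data. Baluta et al.~\cite{Baluta} gave checkable conditions excluding an exact forgery of a given step. Traces of the training order have been observed experimentally in language models~\cite{Fresh,Palimpsest}.

In control theory, order is recorded by iterated integrals, which together determine a path up to backtracking and reparametrization~\cite{HL}. Gl\"uckstad, Muca Cirone and Teichmann~\cite{GMT} recover such integrals from the flow of suitably designed random vector fields. We observe a single endpoint, and our vector fields are the gradients of a given network. Lie brackets of gradient fields have been used to study the order of tasks~\cite{Dherin,Kwapong}.

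Our proof borrows three tools. The first is Gaussian conditioning~\cite{Bolthausen,BM}, which underlies tensor programs~\cite{Yang} and the estimates of~\cite{HY}. We use it at fixed width to obtain lower bounds. The second is the independence of dilated and shifted activations~\cite{Sussmann}, proved here through their poles as in~\cite{Fefferman}. The third is a dimension count of the type used by Sontag~\cite{Sontag}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The parameter $\theta$ is treated as a vector. The entrywise product is $\odot$, the pseudoinverse of $A$ is $A^+$, and its row space is $\row A$. The restriction of $y\in\R^m$ to a set $J$ of indices is $y_J$. The dimension of a set is its Hausdorff dimension. Constants $C,c>0$ depend only on the activation and on $c_{\mathrm{res}}$ below, and may change between occurrences.

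\subsection{Problem Setup}
We use the ResNet of~\cite{Du,LLY}. Let $d,L\ge2$, $0<c_{\mathrm{res}}<1$ and $c_\sigma=(\E_{z\sim\mathcal N(0,1)}\sigma(z)^2)^{-1}$. Put $\omega_1=\sqrt{c_\sigma/m}$ and $\omega_l=c_{\mathrm{res}}/(L\sqrt m)$ for $l\ge2$. For an input $x=x^{[0]}\in\Sp$, let $z^{[l]}=W^{[l]}x^{[l-1]}$ and
\begin{equation}
x^{[1]}=\omega_1\sigma(z^{[1]}),\qquad
x^{[l]}=x^{[l-1]}+\omega_l\sigma(z^{[l]})\quad(2\le l\le L),\qquad
f(x,\theta)=a^\top x^{[L]} .
\end{equation}
Here $\theta=(W^{[1]},\dots,W^{[L]},a)$, with $W^{[1]}\in\R^{m\times d}$, $W^{[l]}\in\R^{m\times m}$ and $a\in\R^m$. Unless we say otherwise, $\theta_0$ has independent $\mathcal N(0,1)$ entries. The backward pass is
\begin{equation}
b^{[L]}=a,\qquad v^{[l]}=\omega_l\,\sigma'(z^{[l]})\odot b^{[l]},\qquad
b^{[l-1]}=b^{[l]}+(W^{[l]})^\top v^{[l]}\quad(l\ge2).
\end{equation}
It gives $\nabla_{W^{[l]}}f=v^{[l]}(x^{[l-1]})^\top$ for $1\le l\le L$, and $\nabla_af=x^{[L]}$. We abbreviate
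\[
u(x,\theta)=x^{[1]},\qquad v(x,\theta)=v^{[2]} .
\]

A \emph{run} consists of finite nonempty batches $B_0,\dots,B_{T-1}\subset\Sp$ and real coefficients $c_t(x)$, $x\in B_t$. It trains all layers by
\begin{equation}\label{eq:run}
\theta_{t+1}=\theta_t+\sum_{x\in B_t}c_t(x)\,\nabla_\theta f(x,\theta_t).
\end{equation}
Its \emph{size} is $N=\sum_t|B_t|$. An input may occur in any number of batches, and we set $c_t(x)=0$ for $x\notin B_t$. For the quadratic loss with step size $\eta$,
\begin{equation}\label{eq:quad}
c_t(x)=-\frac{\eta}{|B_t|}\bigl(f(x,\theta_t)-y(x)\bigr).
\end{equation}
When all batches have size one, we write $B_t=\{x_{(t)}\}$ and $c_t=c_t(x_{(t)})$.

The object we decode is
\begin{equation}\label{eq:Delta}
\Delta_s:=W^{[2]}_T-W^{[2]}_s=\sum_{t=s}^{T-1}\sum_{x\in B_t}c_t(x)\,v(x,\theta_t)\,u(x,\theta_t)^\top .
\end{equation}
We call the vectors $u(x,\theta_t)$ and $v(x,\theta_t)$, $x\in B_t$, the \emph{snapshots} of step $t$.

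\subsection{Neural Tangent Kernel}
Let $\X=\{x_1,\dots,x_n\}\subset\Sp$, and let $D_\beta$ be the derivative along the vector field $\nabla_\theta f(x_\beta,\cdot)$. The NTK is $D_\beta f(x_\alpha,\cdot)$, and the higher kernels of the NTH are obtained by applying further derivatives $D_\gamma$. To a run with inputs in $\X$ we associate the sums
\begin{equation}
S_\alpha=\sum_tc_t(x_\alpha),\qquad S_{\beta\alpha}=\sum_{s<t}c_s(x_\beta)\,c_t(x_\alpha).
\end{equation}
If the gradients in~\eqref{eq:run} are frozen at $\theta_0$, the run ends at
\begin{equation}\label{eq:lin}
\theta^{\mathrm{lin}}=\theta_0+\sum_\alpha S_\alpha\nabla_\theta f(x_\alpha,\theta_0).
\end{equation}
The kernel model thus sees only the totals $S_\alpha$. The sums $S_{\beta\alpha}$ enter at the next level of the hierarchy.

\section{Main Results}\label{sec:main}
\subsection{Activation function and input samples}
\begin{assump}\label{as:act}
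The activation is the softplus $\ln(1+e^z)$ or the sigmoid $1/(1+e^{-z})$.
\end{assump}
This assumption is in force throughout. Both functions are real analytic, with $0<\sigma(z)\le1+|z|$, $0<\sigma'<1$ and $|\sigma''|,|\sigma'''|\le1$. Moreover $\sigma''(z)\neq0$ for $z\ne0$.

\begin{assump}\label{as:rule}
The number of steps and the batch sizes are fixed. The batch $B_t$ is a measurable function of a random seed, independent of $\theta_0$, and of the outputs $f(x,\theta_s)$ with $x\in B_s$ and $s<t$. The coefficients $c_t$ are measurable functions of the same data and of the outputs at step $t$.
\end{assump}
This allows any loss, any schedule of step sizes, reshuffling, sampling with replacement, full batches, and data chosen in response to earlier predictions.

\begin{defi}\label{def:generic}
A sequence of batches is \emph{generic} if the inputs in $B_0$ are pairwise non-parallel and, for each $t\ge1$, there is $x^*\in B_{t-1}$ such that the numbers $|\ip{x^*}{x}|$, $x\in B_t$, are nonzero and distinct. A run is \emph{generic} if its batches are generic and $c_t(x)\ne0$ for all $x\in B_t$.
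\end{defi}
For batch size one, the condition on the batches says that consecutive inputs are not orthogonal. For Lebesgue almost every finite data set, it holds for every sequence of batches.

The precision needed for decoding depends on the following condition number.
\begin{defi}\label{def:regular}
Let $M\ge\max\{m,L,n,d\}$. A run with batch size one and inputs in $\X$ is \emph{$M$-regular} if the following hold at every step, with all vectors evaluated at $(x_{(t)},\theta_t)$.
\begin{itemize}
\item[(i)] $M^{-1}\le|c_t|\le M$, the norms of $\theta_t$, $x^{[l]}$ and $b^{[l]}$ are at most $M$, and $|\ip{x_{(t-1)}}{x_{(t)}}|\ge M^{-1}$ if $t\ge1$.
\item[(ii)] Each of the vectors $\sigma'(z^{[1]}),\dots,\sigma'(z^{[L]})$ and $a\odot\sigma''(z^{[L]})$ has at least $3m/4$ entries of modulus at least $M^{-1}$.
\item[(iii)] $\|x^{[1]}\|\ge M^{-1}$, and $\dist(u(x,\theta_t),\R x^{[1]})\ge M^{-1}$ for all $x\in\X\setminus\{x_{(t)}\}$.
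\end{itemize}
\end{defi}

\subsection{Gram Matrices}
Only Theorem~\ref{thm:noise} involves eigenvalues. For $w\sim\mathcal N(0,I_d)$ define the $n\times n$ matrices
\begin{equation}\label{eq:gram}
\begin{aligned}
G_{\beta\gamma}&=c_\sigma\E\,\sigma(w^\top x_\beta)\sigma(w^\top x_\gamma),\\
G^{(\alpha)}_{\beta\gamma}&=\E\,\sigma'(w^\top x_\alpha)^2\sigma'(w^\top x_\beta)\sigma'(w^\top x_\gamma),\qquad1\le\alpha\le n,\\
H_{\beta\gamma}&=\E\,\sigma'(Z_\beta)\sigma'(Z_\gamma),\qquad Z\sim\mathcal N(0,G).
\end{aligned}
\end{equation}
Let $\lambda$ be the smallest of their eigenvalues. If the inputs are pairwise non-parallel, then $\lambda>0$. Indeed, by~\cite[Lemma F.1]{Du}, the functions $w\mapsto\varphi(w^\top x_\beta)$ are linearly independent whenever $\varphi$ is analytic and not a polynomial and the $x_\beta$ are pairwise non-parallel. Apply this to $\sigma$, to $\sigma'$, and to $\sigma'$ with the columns of $G^{1/2}$ as inputs.

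\subsection{Recovery of the Training Run}
\begin{thm}[Exact recovery]\label{thm:exact}
Let Assumption~\ref{as:rule} hold, let $m>4N+2d$, and let $\theta_0$ have any distribution with a density. Almost surely, if the run is generic, then for every $0\le t<T$,
\begin{equation}\label{eq:decode}
B_t=\{x\in\Sp:\ u(x,\theta_t)\in\row\Delta_t\},\qquad
c_t(x)=\frac1{u(x,\theta_t)^\top\Delta_t^+\,v(x,\theta_t)}\quad(x\in B_t),
\end{equation}
and $T$ is the first time at which $\Delta_t=0$. Hence $\theta_0$ and $W^{[2]}_T$ determine the whole run, through~\eqref{eq:decode} and~\eqref{eq:run}.

If moreover the batches have size one, then no other run of size at most $N$ leads from $\theta_0$ to the same $W_T^{[2]}$, even one chosen with knowledge of both checkpoints.
\end{thm}

Since the first checkpoint only needs a density, the theorem applies in the middle of training.

\begin{cor}[Runs of any length]\label{cor:long}
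Fix a finite labelled data set and train with~\eqref{eq:quad}, using a generic sequence of batches that is independent of $\theta_0$ and has any length. For all but finitely many $\eta$, the following holds almost surely. Any two checkpoints between which fewer than $(m-2d)/4$ examples were processed determine the batches between them and their order. Given $\eta$, they also determine the labels of these examples.
\end{cor}

Some limit on the spacing is necessary. If $N$ exceeds the number of parameters, the continuous map from the $N$ coefficients to $\theta_T$ is not injective on any open set.

\begin{thm}[Polynomial time]\label{thm:bits}
Let Assumption~\ref{as:rule} hold with batch size one and inputs in a fixed finite set $\X$. Let $m\ge12N$ and fix $M\ge\max\{m,L,n,d\}$. There is an algorithm which receives an integer $Q$ and approximations of $\X$, $\theta_0$ and $W^{[2]}_T$ with error at most $2^{-Q}$, runs in time polynomial in $m,L,n,d,Q$, and has the following property. With probability at least $1-M^{-m}$, if the run is $M$-regular and
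\[
Q\ge CN^3L\ln M,
\]
then it returns $N$ and the sequence $x_{(0)},\dots,x_{(N-1)}$ exactly, and each $c_t$ with error at most $2^{-Q/2}$.
\end{thm}

The condition number is polynomial even when the neurons move by a small constant.

\begin{prop}\label{prop:regular}
Let $0<\varepsilon<1$, and let the points of $\X$ be at distance at least $\varepsilon$ from each other. With probability at least $1-C(L+n^2)e^{-cm}$, every run with batch size one and inputs in $\X$ such that
\[
\varepsilon\le|c_t|\le\varepsilon^{-1},\qquad|\ip{x_{(t-1)}}{x_{(t)}}|\ge\varepsilon,\qquad\|\theta_t-\theta_0\|\le c\sqrt m
\]
is $M$-regular with $M=(mLnd/\varepsilon)^C$. The last condition holds if $\sum_t|c_t|$ is at most a small constant times $\sqrt m$.
\end{prop}

\begin{rmk}
With repeated inputs, $O(\ln M)$ bits cannot suffice uniformly in $N$. Let $\Phi_0,\Psi_0$ be the steps on two distinct, non-orthogonal inputs with a common coefficient $\eta$. Following the Thue--Morse construction, put $\Phi_{k+1}=\Psi_k\circ\Phi_k$ and $\Psi_{k+1}=\Phi_k\circ\Psi_k$. These maps are analytic in $(\theta,\eta)$ and equal the identity at $\eta=0$. If $\Psi_k=\Phi_k+\eta^{k+1}F$ with $F$ analytic, then
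\[
\Phi_{k+1}-\Psi_{k+1}=\eta^{k+1}\bigl(F\circ\Phi_k-(\Phi_k'\circ\Phi_k)F\bigr)+O(\eta^{2k+2})=O(\eta^{k+2}).
\]
So two runs of $N=2^k$ steps, with different inputs at every step, end within $O(\eta^{k+1})$ of each other. For a fixed network and $M=1/\eta\to\infty$, distinguishing them takes at least $(\log_2N)(\log_2M)$ bits.
\end{rmk}

For a single pass, very little precision is needed.

\begin{thm}[Noise threshold]\label{thm:noise}
Let $M\ge\max\{2,n,\lambda^{-1},\ln(mL)\}$ and $m\ge M^C$. With probability at least $1-1/M$ over $\theta_0$, the following hold for every run with inputs in $\X$ and $\sum_{t,x}|c_t(x)|\le M$.
\begin{itemize}
\item[(a)] Add independent $\mathcal N(0,\tau^2)$ noise to the entries of $W^{[2]}_T$. There are affine functions $\widehat S_{\beta\alpha}$ of the noisy matrix, computable in polynomial time from $\theta_0$ and $\X$, such that
\begin{equation}\label{eq:noise}
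\max_{\alpha,\beta}\bigl|\widehat S_{\beta\alpha}-\ip{x_\alpha}{x_\beta}S_{\beta\alpha}\bigr|\le M^{C}\Bigl(\frac1{\sqrt m}+L\tau\sqrt m\Bigr)
\end{equation}
with probability at least $1-1/M$ over the noise.
\item[(b)] Suppose also that the run has batch size one, has $N\ge2$, uses no input twice, and has $|c_t|,|\ip{x_{(t-1)}}{x_{(t)}}|\ge1/M$. If $m\ge M^{C'}$ and $\tau\le M^{-C'}/(L\sqrt m)$, for a larger constant $C'$, then estimates satisfying~\eqref{eq:noise} determine which inputs were used and their exact order.
\item[(c)] Conversely, take two runs as above with the same totals $S_\alpha$, and add independent $\mathcal N(0,\tau^2)$ noise to every entry of $\theta_T$. Given $\theta_0$, the two resulting distributions are within $M^C/(\tau\sqrt m)$ in total variation.
\end{itemize}
\end{thm}

For fixed data, coefficients and depth, we may take $M=\ln(mL)$ once $m$ is large. Parts (b) and (c) then locate the threshold at $\tau=m^{-1/2}$, up to logarithms. Part (c) applies, for example, to any two orderings of one data set under the linear loss $-yf$. Up to a power of $M$, the entries of $W^{[2]}$ change by at most $1/(Lm)$ in root mean square during the whole run. The tolerated noise is therefore nearly $\sqrt m$ times larger than the update itself.

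We close this section with a comparison. The exact guarantees of~\cite{Phong,SPEAR,DAGER} concern one step, and the guarantee of~\cite{Loo} concerns an unordered set at infinite width. Theorem~\ref{thm:exact} covers a number of steps proportional to the width, at finite width and any depth, and it returns the order as well. We know of no earlier theorem that inverts many steps of SGD on a deep nonlinear network. The NTH estimates of~\cite{HY,LLY} are upper bounds on the motion of the kernel, valid near initialization. Our arguments need lower bounds on the motion of the features, and use none of those estimates.

\section{Technique Overview}\label{sec:tech}
\subsection{Replacement Rules}
The first replacement rule of~\cite{LLY} for the features reads
\begin{equation}\label{eq:rule}
D_\beta u(x_\alpha,\cdot)=\frac{\ip{x_\alpha}{x_\beta}}{\sqrt m}\,q_{\alpha\beta},\qquad
q_{\alpha\beta}:=\frac{c_\sigma}{\sqrt m}\,\sigma'(z^{[1]}_\alpha)\odot\sigma'(z^{[1]}_\beta)\odot b^{[1]}_\beta ,
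\end{equation}
where a subscript indicates the input. So a step on $x_\beta$ displaces every later snapshot of $x_\alpha$ in the direction $q_{\alpha\beta}$. By~\eqref{eq:Delta}, the snapshots are stored in $W^{[2]}$. The estimator of Theorem~\ref{thm:noise} selects $x_\alpha$ by multiplying $\Delta_0$ on the left, and selects $q_{\alpha\beta}$ by multiplying on the right.

\subsection{Independence of the Snapshots}
For long runs we do not expand around $\theta_0$. We prove the following statement directly.

\begin{prop}\label{prop:key}
Let Assumption~\ref{as:rule} hold and let $m>4N+2d$. Almost surely, if the run is generic, then:
\begin{itemize}
\item[(a)] the $N$ snapshots $u(x,\theta_t)$ are linearly independent, and so are the $N$ snapshots $v(x,\theta_t)$;
\item[(b)] if $s<T$, $x'\in\Sp$ and $u(x',\theta_s)$ is in the span of the $u$-snapshots of steps $s,\dots,T-1$, then $x'\in B_s$.
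\end{itemize}
\end{prop}

Training multiplies each initial hidden matrix by only $N$ vectors on each side. If the next vector is outside the span of the earlier ones, its product with the matrix contains a fresh Gaussian vector. This pushes the activation of the next layer out of the span of its own predecessors. The effect travels up the forward pass and down the backward pass, and the update of $W^{[1]}$ hands it to the next step:
\begin{equation}\label{eq:chain}
x^{[1]}\to x^{[2]}\to\dots\to x^{[L-1]}\to v^{[L]}\to\dots\to v^{[2]}\to x^{[1]}\text{ of the next step}.
\end{equation}
Appendix~\ref{app:indep} proves Proposition~\ref{prop:key} in this way. Appendix~\ref{app:bits} shows that each arrow loses only a polynomial factor, which gives Theorem~\ref{thm:bits}.

\subsection{Proof of Exact Recovery}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Gaussian and Lebesgue measure have the same null sets, so we may take $\theta_0$ Gaussian. Write~\eqref{eq:Delta} as $\Delta_t=V\Lambda U^\top$. The columns of $U$ and $V$ are the snapshots from step $t$ on, and $\Lambda$ is the invertible diagonal matrix of coefficients.

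By Proposition~\ref{prop:key}(a), $U$ and $V$ have full column rank. Hence $\Delta_t\ne0$, and $\row\Delta_t$ is the range of $U$. Part (b) now gives the formula for $B_t$. Also $\Delta_t^+=(U^\top)^+\Lambda^{-1}V^+$, so $U^\top\Delta_t^+V=\Lambda^{-1}$. This is the formula for $c_t$.

Now let the batches have size one, and let another run of size at most $N$ give the same $\Delta_0$. Since $\Delta_0$ has rank $N$, that run has size $N$, nonzero coefficients and independent snapshots. Its $u$-snapshots therefore lie in $\row\Delta_0$. By~\eqref{eq:decode}, its first batch is $\{x_{(0)}\}$. The identity $U^\top\Delta_0^+V=\Lambda^{-1}$, applied to that run, shows that its first coefficient is $c_0$. Both runs thus reach the same $\theta_1$, and we repeat the argument with $\Delta_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
Condition on the batches. A step on a batch $B$ is an analytic map $\theta\mapsto\theta-\eta\nabla R_B(\theta)$, where $R_B$ is the loss on $B$. Its Jacobian determinant at $\theta=0$ is a polynomial in $\eta$ with constant term $1$. There are finitely many possible batches, and we exclude the roots of these polynomials.

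Each determinant is then a nonzero analytic function of $\theta$. So each step is a local diffeomorphism almost everywhere, and every $\theta_t$ has a density. Since $f(x,\cdot)$ is analytic and not constant, all coefficients~\eqref{eq:quad} are almost surely nonzero. Every segment of a generic sequence is generic. We apply Theorem~\ref{thm:exact} to each of the countably many admissible segments and solve~\eqref{eq:quad} for the labels.
\end{proof}

\section{Discussion}\label{sec:disc}
The motion of the features, which the kernel model discards, is enough to record a training run completely. Its leading term already records the order of a single pass robustly. We have not resolved the following questions.
\begin{itemize}
\item We decode runs whose size is proportional to $m$. Counting parameters only excludes sizes above about $m^2L+md$. We do not know the true capacity, or whether depth increases it.
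\item For arbitrary runs, the number of bits lies between the orders $\ln N\ln M$ and $N^3L\ln M$. The upper bound is far beyond floating-point precision, and the training steps are assumed exact. We have proved robustness to noise only for a single pass.
\item Theorem~\ref{thm:exact} identifies the inputs among all points of the sphere, but our algorithm searches a finite list. An efficient search over the sphere is open.
\item Our proofs use a smooth activation and updates of rank one. They do not cover ReLU or entrywise adaptive optimizers.
\end{itemize}

\appendix
\section{Independence of the Snapshots}\label{app:indep}
\subsection{Revealing the initialization}
We first reveal the seed, $W^{[1]}_0$ and $a_0$. The other initial matrices are revealed only through \emph{queries}. At step $t$ we carry out the forward passes of the batch one after another, querying $W^{[l]}_0x^{[l-1]}$ for $l=2,\dots,L$. By Assumption~\ref{as:rule}, this determines $c_t$ and $B_{t+1}$. We then carry out the backward passes one after another, querying $(W^{[l]}_0)^\top v^{[l]}$ for $l=L,\dots,2$. If $t<T-1$, the last backward pass is that of an input $x^*$ given by Definition~\ref{def:generic} for $B_{t+1}$. We stop if the run turns out not to be generic.

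The queries suffice to compute the run, because $W_t^{[l]}-W_0^{[l]}$ is a combination of outer products of vectors already computed. A quantity is \emph{known} at a query if it is determined by what was revealed before that query.

\begin{lem}\label{lem:cond}
Let $\rho$ be the distance from the queried vector to the span of the vectors queried earlier on the same side of the same matrix. Conditionally on the past, the answer is distributed as $p+\rho\Pi g$. Here $p$ is known, $\Pi$ is a known orthogonal projection of corank at most $N$, and $g\sim\mathcal N(0,I_m)$.
\end{lem}
\begin{proof}
This is the argument of~\cite{Bolthausen,BM}. We claim that, given the past, the matrices $W_0^{[l]}$, $l\ge2$, are independent, and each is distributed as $A+\Pi_V\widetilde W\Pi_U$. Here $A$ is known, $\widetilde W$ is standard Gaussian, and $\Pi_U,\Pi_V$ project onto the orthogonal complements of its earlier forward and backward queries.

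This holds at the start. Let $y$ be a known vector with $\rho=\|\Pi_Uy\|$. If $\rho=0$, a forward query of $y$ reveals nothing new. Otherwise put $e=\Pi_Uy/\rho$. The answer is $Ay+\rho\Pi_V\widetilde We$. It is independent of the other matrices and of the remainder $\Pi_V\widetilde W(\Pi_U-ee^\top)$, so the claim persists. Backward queries are symmetric.
\end{proof}

We call a query \emph{new} if $\rho>0$. Put $\zeta=\rho\Pi g$. With $p$ denoting known vectors, the answer enters the next quantity coordinate by coordinate:
\begin{align}
\text{query }W_0^{[l]}x^{[l-1]}:&\qquad x^{[l]}_j=x^{[l-1]}_j+\omega_l\,\sigma(p_j+\zeta_j),\label{eq:l1}\\
\text{query }W_0^{[L]}x^{[L-1]}:&\qquad v^{[L]}_j=\omega_L\,a_{t,j}\,\sigma'(p_j+\zeta_j),\label{eq:l2}\\
\text{query }(W_0^{[l]})^\top v^{[l]}:&\qquad v^{[l-1]}_j=\omega_{l-1}\,\sigma'(z^{[l-1]}_j)\,(p_j+\zeta_j).\label{eq:l3}
\end{align}

\subsection{Three lemmas}
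\begin{lem}\label{lem:avoid}
Let $\zeta=\rho\Pi g$, where $\rho>0$ and $\Pi$ has corank at most $N$. Let $\varphi_j:\R\to\R$, $j\in J$, be analytic and not constant, and let $\Sigma\subset\R^J$ have dimension at most $D$. If $|J|>N+D$, then almost surely $(\varphi_j(\zeta_j))_{j\in J}\notin\Sigma$.
\end{lem}
\begin{proof}
The zeros of $\varphi_j'$ are isolated. So $\R$ is a countable union of points and compact intervals on each of which $\varphi_j$ is bi-Lipschitz. The preimage of $\Sigma$ therefore has dimension at most $D$. The Gaussian vector $\zeta_J$ has a density on a subspace of dimension at least $|J|-N>D$.
\end{proof}

\begin{lem}\label{lem:dim}
Let $\mathcal P$ be a smooth manifold of dimension $D$. Let $F_j:\R\times\mathcal P\to\R$, $j\in J$, be smooth, and analytic in the first variable. Let $\Sigma$ be the set of $h\in\R^J$ for which there is $\pi\in\mathcal P$ with $F_j(h_j,\pi)=0$ and $F_j(\cdot,\pi)\not\equiv0$ for all $j\in J$. Then $\dim\Sigma\le D$.
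\end{lem}
\begin{proof}
For such a pair $(h,\pi)$ there are integers $k_j\ge0$ with $\partial_1^{k_j}F_j(h_j,\pi)=0\ne\partial_1^{k_j+1}F_j(h_j,\pi)$. For fixed $(k_j)$, these conditions define a submanifold of $\R^J\times\mathcal P$ of dimension $D$, by the implicit function theorem. So $\Sigma$ is contained in a countable union of projections of such manifolds.
\end{proof}

\begin{lem}\label{lem:poles}
Let $\ell_i(r)=\kappa_ir+p_i$ be finitely many affine functions with $\kappa_i\ne0$ and $\ell_i\ne\pm\ell_k$ for $i\ne k$. Then no nontrivial linear combination of the functions $\sigma\circ\ell_i$ is affine.
\end{lem}
\begin{proof}
The function $\sigma''$ is meromorphic, and its poles are exactly the odd multiples of $\mathrm i\pi$. Differentiate the combination twice. Among the terms with nonzero coefficient, choose one with the largest $|\kappa_i|$. It has a pole at $-p_i/\kappa_i+\mathrm i\pi/|\kappa_i|$. Another of these terms has a pole there only if $|\kappa_k|=|\kappa_i|$ and $p_k/\kappa_k=p_i/\kappa_i$, which means $\ell_k=\pm\ell_i$. Hence the second derivative is not identically zero.
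\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
Let $\mathcal U_t$ be the span of the $u$-snapshots of the steps before $t$. We prove by induction on $t$ that the following hold almost surely.
\begin{itemize}
\item[(I)] $a_t$ has at most $2N$ zero entries.
\item[(II)] For every nonzero $\xi\in\R^d$, the vector $W^{[1]}_t\xi$ has at most $N+d$ zero entries.
\item[(III)] All queries made before step $t$ are new.
\item[(IV)] No nontrivial combination of the vectors $u(x,\theta_t)$, $x\in B_t$, lies in $\mathcal U_t$, or in $\mathcal U_t+\R\,u(x',\theta_s)$ for any $x'\in\Sp$ and $s<t$.
\item[(V)] If $x'\in\Sp\setminus B_t$, then $u(x',\theta_t)$ is not in the span of the vectors $u(x,\theta_t)$, $x\in B_t$.
\end{itemize}
Properties (I)--(III) hold at $t=0$. For (II), note that any $d$ rows of $W_0^{[1]}$ are almost surely independent. Assume (I)--(III) at a time $t<T$.

\medskip\noindent\emph{Step 1: (IV) and (V) at time $t$.}
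We write
\[
W^{[1]}_t=W'+h\,(x^*)^\top .
\]
For $t\ge1$, $x^*$ is the input of the last backward pass of step $t-1$, and $h=c_{t-1}(x^*)v^{[1]}$. At the last query of that pass, the objects $W'$, $B_t$, $\mathcal U_t$ and $W^{[1]}_s$ for $s<t$ are known. The query is new by (III). By~\eqref{eq:l3}, each $h_j$ is a nonconstant affine function of $\zeta_j$.

For $t=0$, the inputs in $B_0$ are pairwise non-parallel. So we can choose a unit vector $x^*$, depending only on the seed, whose inner products with them have nonzero and distinct moduli. Then $h=W_0^{[1]}x^*$ is standard Gaussian, given $W'$ and the seed.

In both cases, Lemma~\ref{lem:avoid} applies to $h$. Put $\ell_{j,x}(r)=(W'x)_j+r\ip{x^*}{x}$, so that $u(x,\theta_t)_j=\omega_1\sigma(\ell_{j,x}(h_j))$. For each $j$, the functions $\ell_{j,x}$, $x\in B_t$, satisfy the hypothesis of Lemma~\ref{lem:poles}.

Suppose that (IV) fails. Then there is a parameter $\pi$ with $F_j(h_j,\pi)=0$ for all $j$, where
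\[
F_j(r,\pi)=\sum_{x\in B_t}\alpha_x\,\sigma(\ell_{j,x}(r))-y_j-\beta\,u(x',\theta_s)_j,\qquad \pi=(\alpha,y,\beta,x').
\]
Here $\alpha\ne0$, $y\in\mathcal U_t$, $\beta\in\R$ and $x'\in\Sp$, and the last term is absent if $t=0$. For each of the finitely many $s$, the parameter ranges over a manifold of dimension at most $N+d$. By Lemma~\ref{lem:poles}, no $F_j(\cdot,\pi)$ vanishes identically.

Suppose that (V) fails. Then the same equations hold with
\[
F_j(r,\pi)=\sum_{x\in B_t}\alpha_x\,\sigma(\ell_{j,x}(r))-\sigma(\ell_{j,x'}(r)),\qquad\pi=(\alpha,x'),\quad x'\notin B_t .
\]
The dimension is again at most $N+d$. We check that $F_j(\cdot,\pi)\equiv0$ forces $\ell_{j,x'}=\ell_{j,x}$ for some $x\in B_t$, by excluding the other cases.
\begin{itemize}
\item If $\ell_{j,x'}$ is constant, a combination of the functions $\sigma\circ\ell_{j,x}$ equals a positive constant. This contradicts Lemma~\ref{lem:poles}.
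\item If $\ell_{j,x'}=-\ell_{j,x}$ for some $x\in B_t$, use $\sigma(-z)=\sigma(z)-z$ for the softplus and $\sigma(-z)=1-\sigma(z)$ for the sigmoid. A combination of the functions $\sigma\circ\ell_{j,x}$ then equals a nonzero affine function, which is again impossible.
\item If $\ell_{j,x'}$ is nonconstant and differs from all $\pm\ell_{j,x}$, then Lemma~\ref{lem:poles} applies to the enlarged family.
\end{itemize}
The identity $\ell_{j,x'}=\ell_{j,x}$ requires $\ip{x^*}{x'}=\ip{x^*}{x}$, which holds for at most one $x\in B_t$. It also requires $(W^{[1]}_t(x'-x))_j=0$. By (II), it holds for at most $N+d$ indices $j$.

In either case of failure, there is thus a set $J$ of $m-N-d$ indices such that $h_J$ lies in the set $\Sigma$ of Lemma~\ref{lem:dim}. For each $J$ this set is known and has dimension at most $N+d$. Since $m-N-d>2N+d$, Lemma~\ref{lem:avoid} shows that failure has probability zero.

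\medskip\noindent\emph{Step 2: the forward passes.}
By (IV), the first query of each forward pass is new. If the query at layer $l$ is new, apply Lemma~\ref{lem:avoid} to~\eqref{eq:l1}, with $\Sigma$ the span of all earlier vectors $x^{[l]}$. Since $m>2N$, the vector $x^{[l]}$ is almost surely outside this span. Hence all forward queries of step $t$ are new.

Next apply the lemma to~\eqref{eq:l2}, with $J$ the support of $a_t$. By (I), $|J|\ge m-2N>2N$. So each $v^{[L]}$ is outside the span of those computed before it. The vectors $v^{[L]}$ of steps $0,\dots,t$ are therefore linearly independent, and the first query of each backward pass is new in whichever order the passes are made.

Finally, suppose that $a_{t+1}=a_t+\sum_{x\in B_t}c_t(x)x^{[L]}$ vanishes on a set $J$ of $2N+1$ indices. The coefficients are nonzero. So the vector $x^{[L]}_J$ of the last forward pass lies in the span of $(a_t)_J$ and the other vectors $x^{[L]}_J$ of the batch. This span is known at the last forward query and has dimension at most $N$. By~\eqref{eq:l1} and Lemma~\ref{lem:avoid}, the event has probability zero. This proves (I) at time $t+1$.

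\medskip\noindent\emph{Step 3: the backward passes.}
If the backward query at a layer $l\ge3$ is new, then so is the one at layer $l-1$, by~\eqref{eq:l3} and Lemma~\ref{lem:avoid}. This proves (III) at time $t+1$.

Each backward pass changes the first layer from a known matrix $W$ to $W+c_t(x)v^{[1]}x^\top$. Assume that $W$ has property (II), and that the new matrix applied to some $\xi\ne0$ vanishes on a set $J$ of $N+d+1$ indices. Then $x^\top\xi\ne0$, so $v^{[1]}_J$ lies in the known space $\{(W\xi')_J:\xi'\in\R^d\}$. By~\eqref{eq:l3} and Lemma~\ref{lem:avoid}, this has probability zero. So (II) holds at time $t+1$, and the induction is complete.

\medskip
Property (III) at time $T$, for the matrix $W^{[2]}_0$, is part (a). For part (b), write the nonzero vector $u(x',\theta_s)$ as a combination of $u$-snapshots of steps $s,\dots,T-1$. Let $t$ be the latest step that occurs with a nonzero coefficient. If $t>s$, this contradicts (IV). Hence $t=s$, and (V) gives $x'\in B_s$.\qed

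\section{A Priori Bounds}\label{app:apriori}
Let $\mathcal E$ be the event that $\|W^{[l]}_0\|\le3\sqrt m$ for $l\ge2$, $\|a_0\|\le2\sqrt m$, and $\|W^{[1]}_0x\|\le2\sqrt m$ for all $x\in\X$. Each of these bounds fails with probability at most $2e^{-m/2}$, see~\cite{Vershynin}.

\begin{lem}\label{lem:apriori}
On $\mathcal E$, let $x\in\X$ and $r=\|\theta-\theta_0\|\le\sqrt m$. Write $\delta$ for the change of a quantity from $\theta_0$ to $\theta$. Then, at $\theta$ and for all $l$,
\begin{equation}\label{eq:ap1}
\|x^{[l]}\|+\|\nabla_\theta f\|\le C,\qquad\|z^{[l]}\|+\|b^{[l]}\|\le C\sqrt m,\qquad\sqrt m\,\|\delta x^{[l]}\|+\|\delta z^{[l]}\|\le Cr .
\end{equation}
If also $\max_l\|b^{[l]}\|_\infty\le A$ at $\theta_0$, with $A\ge1$, then
\begin{equation}\label{eq:ap2}
\|\delta v^{[1]}\|+L\max_{l\ge2}\|\delta v^{[l]}\|+\|\delta\nabla_\theta f\|\le CAr/\sqrt m .
\end{equation}
\end{lem}
\begin{proof}
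We have $\|z^{[1]}\|,\|a\|\le3\sqrt m$ and $\|\delta z^{[1]}\|\le r$. For $l\ge2$ we have $\|W^{[l]}\|\le4\sqrt m$, so
\[
\|x^{[l]}\|\le(1+4/L)\|x^{[l-1]}\|+1/L,\qquad\|b^{[l-1]}\|\le(1+4/L)\|b^{[l]}\| .
\]
These give the first two bounds of~\eqref{eq:ap1}, together with $\|v^{[1]}\|\le C$ and $\|v^{[l]}\|\le C/L$ for $l\ge2$. The third bound follows from
\[
\|\delta z^{[l]}\|\le3\sqrt m\,\|\delta x^{[l-1]}\|+Cr,\qquad\|\delta x^{[l]}\|\le\|\delta x^{[l-1]}\|+\|\delta z^{[l]}\|/(L\sqrt m).
\]
Next, $\|\delta v^{[l]}\|\le\omega_l(\|\delta b^{[l]}\|+A\|\delta z^{[l]}\|)$ for every $l$. Therefore
\[
\|\delta b^{[l-1]}\|\le\|\delta b^{[l]}\|+4\sqrt m\,\|\delta v^{[l]}\|+Cr/L\le(1+4/L)\|\delta b^{[l]}\|+CAr/L .
\]
Since $\|\delta b^{[L]}\|\le r$, we get $\|\delta b^{[l]}\|\le CAr$ and the bounds on $\delta v^{[l]}$. The bound on $\delta\nabla_\theta f$ follows by summing over the layers.
\end{proof}

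\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Work on $\mathcal E$ and on the event $\|\theta_0\|^2\le4(m^2L+md)$. Condition (i) follows from~\eqref{eq:ap1}. So does the last assertion of the proposition, because each step has length at most $C|c_t|$.

By~\eqref{eq:ap1}, all but $m/20$ entries of each $z^{[l]}$ have modulus at most $C$. This gives (ii) for the vectors $\sigma'(z^{[l]})$, and $\|x^{[1]}\|\ge c$. Since $\sigma>0$, we also have $\|x^{[L-1]}\|\ge\|x^{[1]}\|$.

At $\theta_0$, the entries of $z^{[L]}$ are independent $\mathcal N(0,\|x^{[L-1]}\|^2)$ given the lower layers. By Hoeffding's inequality, there is a constant $\kappa>0$ such that the following hold at $\theta_0$ outside an event of probability $Cn^2e^{-cm}$:
\begin{itemize}
\item for each $x\in\X$, at least $9m/10$ indices have $|a_j|,|z^{[L]}_j|\ge2\kappa$;
\item for each ordered pair $x\ne x'$, at least $m/3$ entries of $W^{[1]}(x-x')$ exceed $2\kappa\|x-x'\|$.
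\end{itemize}
Let $\|\theta-\theta_0\|\le c\sqrt m$ with $c$ small. By~\eqref{eq:ap1}, each of these properties holds at $\theta$, with $\kappa$ in place of $2\kappa$, after discarding at most $m/20$ indices. Thus at least $4m/5$ indices have $|a_j|\ge\kappa$ and $\kappa\le|z_j^{[L]}|\le C$. This completes (ii).

For (iii), let $u=u(x,\theta)$ and $u'=u(x',\theta)$. Use the second property for both orders of the pair, and discard the indices with large preactivations. We find $i,j$ with $u_i-u_i'\ge c\varepsilon/\sqrt m$, $u_j\le u_j'$ and $u_j'\ge c/\sqrt m$. Then
\[
\|u'\|\dist(u,\R u')\ge u_iu_j'-u_ju_i'\ge(u_i-u_i')u_j'\ge c\varepsilon/m .\qedhere
\]
\end{proof}

\section{Least Singular Values and Proof of Theorem~\ref{thm:bits}}\label{app:bits}
We first make Lemma~\ref{lem:avoid} quantitative.

\begin{lem}\label{lem:ball}
Let $K\ge m\ge12N$ and $0<\rho\le K$. Let $\zeta=\rho\Pi g$, where $\Pi$ has corank at most $N$, and let $\Sigma\subset\R^m$ be a subspace of dimension at most $N$. Let $y_j=\varphi_j(\zeta_j)$, where $|\varphi_j'|,|\varphi_j''|\le K$ on $\R$. Then the probability that both
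\[
\#\{j:|\varphi_j'(\zeta_j)|\ge K^{-1}\}\ge m/2\qquad\text{and}\qquad\dist(y,\Sigma)\le\rho K^{-45}
\]
is at most $K^{-4m}$.
\end{lem}
\begin{proof}
Put $\varepsilon=K^{-45}$, $\xi=\Pi g$ and $\psi_j(r)=(\varphi_j(\rho r)-\varphi_j(0))/\rho$. Then $|\psi_j'|\le K$ and $|\psi_j''|\le K^2$. The event $\|g\|>K^2$ has probability at most $e^{-K^4/8}\le K^{-5m}$, and we discard it.

On the event of the lemma, the vector $\psi(\xi)$ has norm at most $K^3$ and lies within $\varepsilon$ of the affine space $(\Sigma-\varphi(0))/\rho$. So it lies in one of at most $(5K^3/\varepsilon)^N$ fixed balls of radius $2\varepsilon$.

Cut $[-K^2,K^2]$ into at most $K^6$ intervals of length at most $1/(2K^3)$. If $|\psi_j'(\xi_j)|\ge1/K$, then $|\psi_j'|\ge1/(2K)$ on the whole interval containing $\xi_j$. Fix a set $J$ of $\lceil m/2\rceil$ such indices, their intervals, and the ball. These choices confine $\xi_J$ to a set of diameter at most $8K\varepsilon$.

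The vectors supported on $J$ and lying in the range of $\Pi$ form a space of dimension at least $m/2-N$. The projection of $\xi$ onto this space is standard Gaussian, and is a $1$-Lipschitz function of $\xi_J$. Each choice therefore has probability at most $(8K\varepsilon)^{m/2-N}$. Summing over the choices gives
\[
2^mK^{6m}(5K^3/\varepsilon)^N(8K\varepsilon)^{m/2-N}\le K^{10m}\varepsilon^{m/3}=K^{-5m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Write $u_t,v_t$ for the snapshots of step $t$. Let $K=M^{C_1}$, with $C_1$ a large constant.

\medskip\noindent\emph{Step 1: distances to the past.}
The arrows of~\eqref{eq:chain} are given by~\eqref{eq:l1}--\eqref{eq:l3}, except for the last. That one is
\[
(u_{t+1})_j=\omega_1\sigma\Bigl(p_j+c_t\ip{x_{(t)}}{x_{(t+1)}}\,\omega_1\sigma'(z_j^{[1]})\,\zeta_j\Bigr),
\]
where $z^{[1]}$ belongs to step $t$ and $\zeta$ comes from its last query.

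For an $M$-regular run, condition (i) gives the upper bounds on $\rho$, $\varphi_j'$ and $\varphi_j''$ required by Lemma~\ref{lem:ball}. Conditions (i) and (ii) give the lower bound on $|\varphi_j'(\zeta_j)|$ for at least $m/2$ indices. For the last arrow, this uses the intersection of two sets of at least $3m/4$ indices.

The upper bounds concern known quantities. So we can apply the lemma conditionally at every new query at which they hold, without conditioning on regularity. We take for $\Sigma$ the span of the earlier vectors of the same kind. At the last arrow we also take the span of $u_0,\dots,u_t$ and $u(x,\theta_s)$, for each $x\in\X$ and $s\le t$. These spaces are known and have dimension at most $N$. There are at most $2NL+N^2n\le K$ applications.

Outside an event of probability $K^{1-4m}\le M^{-m}$, each arrow of a regular run therefore decreases the distance to the past by a factor of at most $K^{45}$. The chain starts with $\|u_0\|\ge1/M$ and has fewer than $2NL$ arrows. All the distances just considered are thus at least $\rho_*=K^{-90NL}$.

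\medskip\noindent\emph{Step 2: singular values.}
Fix $s<N$ and $x\in\X\setminus\{x_{(s)}\}$. Consider the matrices
\[
\bigl(u_s,\ u(x,\theta_s),\ u_{s+1},\dots,u_{N-1}\bigr),\qquad(u_s,\dots,u_{N-1}),\qquad(v_s,\dots,v_{N-1}).
\]
By Step 1 and condition (iii), each column is at distance at least $\rho_*$ from the span of the preceding ones. The product of the singular values is the product of these distances, and the largest singular value is at most $K^2$. The least singular value is therefore at least
\[
\mu:=(\rho_*/K^2)^{N+1}\ge M^{-CN^2L}.
\]
Consequently $\Delta_s$ has rank $N-s$, its nonzero singular values are at least $\mu^2/M$, and
\begin{equation}\label{eq:gap}
\dist(u(x,\theta_s),\row\Delta_s)\ge\mu\qquad\text{for all }x\in\X\setminus\{x_{(s)}\}.
\end{equation}

\medskip\noindent\emph{Step 3: the algorithm.}
Given an estimate $\widehat\theta_s$, subtract its second matrix from the approximation of $W^{[2]}_T$. Set the singular values below $2^{-Q/2}$ to zero, and call the result $\widehat\Delta$. If $\widehat\Delta=0$, stop. Otherwise choose the $x\in\X$ for which $u(x,\widehat\theta_s)$ is closest to $\row\widehat\Delta$. Compute its coefficient by~\eqref{eq:decode}, and obtain $\widehat\theta_{s+1}$ from~\eqref{eq:run}. There are at most $m$ rounds. Each consists of evaluations of the network and linear algebra with $O(Q)$ bits, and so takes polynomial time.

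Suppose that $\|\widehat\theta_s-\theta_s\|\le e_s$, where $2^{-Q}\le e_s\le2^{-3Q/4}$. For a large constant in the bound on $Q$, we have $2^{-Q/2}\le\mu^2/(4M)$. By Weyl's inequality, $\widehat\Delta$ then has the same rank as $\Delta_s$, and $\|\widehat\Delta-\Delta_s\|\le Ce_s$. For matrices of equal rank, Wedin's bound~\cite{Wedin} gives
\[
\|A^+-B^+\|\le3\|A^+\|\,\|B^+\|\,\|A-B\| .
\]
So $\widehat\Delta^+$ and the projection $\widehat\Delta^+\widehat\Delta$ onto the row space have error at most $\mu^{-C}e_s$.

On the ball $\|\theta\|\le M+1$, the vectors $u$, $v$ and $\nabla_\theta f$ have norm and Lipschitz constant at most $M^{CL}$, as functions of $\theta$ and of an input of norm at most $2$. This follows by induction over the layers. By~\eqref{eq:gap}, the algorithm selects $x_{(s)}$. It computes $1/c_s$, and hence $c_s$, with error at most $\mu^{-C}e_s$. We may therefore take $e_{s+1}=\mu^{-C}e_s$.

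Starting from $e_0=2^{-Q}$, all errors stay below $\mu^{-CN}2^{-Q}\le2^{-3Q/4}$, provided that $Q\ge CN^3L\ln M$ with $C$ large. Since $\Delta_N=0$, the algorithm stops at $s=N$.
\end{proof}

\section{Random Initialization of Gram Matrices and Proof of Theorem~\ref{thm:noise}}
In this section $X\lesssim Y$ and $X=O_M(Y)$ mean $\|X\|\le M^CY$. A subscript $\alpha$ means evaluation at $(x_\alpha,\theta_0)$, and the vectors $q_{\alpha\beta}$ of~\eqref{eq:rule} are evaluated at $\theta_0$. The exponents hidden in this notation do not depend on the exponent in the hypothesis $m\ge M^C$, which we choose last.

\begin{lem}\label{lem:dual}
With probability at least $1-1/M$, the event $\mathcal E$ holds, $\|b_\alpha^{[l]}\|_\infty\lesssim1$ for all $\alpha$ and $l$, and there are vectors $\phi_\alpha$ and $\psi_{\alpha\beta}$ with $\|\phi_\alpha\|\lesssim L$, $\|\psi_{\alpha\beta}\|\lesssim1$ and
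\[
\phi_\alpha^\top v_\gamma=\mathbf 1_{\alpha=\gamma},\qquad\psi_{\alpha\beta}^\top u_\gamma=0,\qquad\psi_{\alpha\beta}^\top q_{\alpha\gamma}=\mathbf 1_{\beta=\gamma}\qquad\text{for all }\alpha,\beta,\gamma .
\]
\end{lem}
\begin{proof}
Let $E^{[l]}=I+\omega_l\diag(\sigma'(z^{[l]}))W^{[l]}$ be the skip-connection matrices of~\cite{LLY}. Then $b^{[l]}=(E^{[L]}\cdots E^{[l+1]})^\top a$. Under the bounds on the matrices in $\mathcal E$, these products have norm at most $e^3$. Given the matrices, each entry of $b^{[l]}_\alpha$ is a centered Gaussian of variance at most $e^6$. A union bound over $nmL\le Me^M$ entries bounds $\|b_\alpha^{[l]}\|_\infty$.

We next show that the products have diagonal close to $1$. Fix $k\ge2$ and $j$, and put $y^{[k-1]}=e_j$ and $y^{[l]}=E^{[l]}y^{[l-1]}$. The matrix $W^{[l]}$ is independent of $y^{[l-1]}$, and $0<\sigma'<1$. So the increment $y^{[l]}-y^{[l-1]}$ has mean square at most $L^{-2}\E\|y^{[l-1]}\|^2$, and its $j$-th entry has mean square at most $m^{-1}L^{-2}\E\|y^{[l-1]}\|^2$. By the triangle inequality in $L^2$, we get $\E\|y^{[l]}\|^2\le e^2$ and
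\begin{equation}\label{eq:diag}
\E\bigl((E^{[L]}\cdots E^{[k]})_{jj}-1\bigr)^2\le e^2/m .
\end{equation}

Consider the family $(Lv_\beta/c_{\mathrm{res}})_\beta$ or, for fixed $\alpha$, the family $(q_{\alpha\beta}/c_\sigma)_\beta$. Each has the form $(A_\beta a/\sqrt m)_\beta$ with $A_\beta=\Gamma_\beta E_\beta^\top$. Here $E_\beta$ is a product as above, $\Gamma_\beta$ is diagonal with entries in $[0,1]$, and neither depends on $a$. The estimates below follow from Markov's or Chebyshev's inequality and a union bound over $O(n^3)$ quantities.

The variance of $a^\top Aa$ is at most $2m\|A\|^2$. So the Gram matrix of the family has entries $m^{-1}\tr(A_\beta^\top A_\gamma)+O_M(m^{-1/2})$. Keeping only the diagonal entries of the $A_\beta$ decreases the matrix $[\tr(A_\beta^\top A_\gamma)]$ in the positive semidefinite order. By~\eqref{eq:diag}, what remains is
\[
\frac1m\sum_j(A_\beta)_{jj}(A_\gamma)_{jj}=\frac1m\tr(\Gamma_\beta\Gamma_\gamma)+O_M(m^{-1/2}).
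\]

For the second family, $m^{-1}\tr(\Gamma_\beta\Gamma_\gamma)$ is an average of independent bounded variables with mean $G^{(\alpha)}_{\beta\gamma}$. Similarly $\ip{u_\beta}{u_\gamma}=G_{\beta\gamma}+O_M(m^{-1/2})$.

For the first family, it is such an average conditionally on $W^{[1]}$. Its conditional mean is $\E\,\sigma'(Z_\beta)\sigma'(Z_\gamma)$, where $Z$ is centered Gaussian with covariance $[\ip{u_\beta}{u_\gamma}]$. By Gaussian interpolation this mean is Lipschitz in the covariance, since $\sigma',\sigma'',\sigma'''$ are bounded. So the average is $H_{\beta\gamma}+O_M(m^{-1/2})$.

Finally, $\ip{u_\gamma}{q_{\alpha\beta}}$ is conditionally a centered Gaussian of variance at most $C/m$.

Since $n,\lambda^{-1}\le M$ and $m\ge M^C$, all these errors are much smaller than $\lambda$ in operator norm. Hence the Gram matrix of $(Lv_\gamma)_\gamma$ has least eigenvalue at least $c\lambda$. For each $\alpha$, so does the Gram matrix of the $2n$ vectors $(u_\gamma,q_{\alpha\gamma})_\gamma$. We take $\phi_\alpha$ and $\psi_{\alpha\beta}$ from the dual bases of $(v_\gamma)_\gamma$ and $(u_\gamma,q_{\alpha\gamma})_\gamma$ within their spans.
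\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Work on the event of Lemma~\ref{lem:dual}. By~\eqref{eq:ap1} and induction on $t$, we have $\|\theta_t-\theta_0\|\le CM\le\sqrt m$. By~\eqref{eq:ap2},
\begin{equation}\label{eq:vexp}
v(x_\gamma,\theta_t)=v_\gamma+O_M\bigl(L^{-1}m^{-1/2}\bigr),\qquad v^{[1]}(x_\gamma,\theta_t)=v^{[1]}_\gamma+O_M(m^{-1/2}).
\end{equation}
Put $P_{t\beta}=\sum_{s<t}c_s(x_\beta)$. The update of the first layer gives
\[
W^{[1]}_tx_\gamma=z^{[1]}_\gamma+\xi+O_M(m^{-1/2}),\qquad\xi=\sum_\beta P_{t\beta}\ip{x_\gamma}{x_\beta}\,v^{[1]}_\beta,
\]
where the error is measured in the Euclidean norm. We have $\|\xi\|_\infty\lesssim m^{-1/2}$, and hence $\|\xi\odot\xi\|\lesssim m^{-1/2}$. Taylor's formula now makes the rule~\eqref{eq:rule} quantitative:
\begin{equation}\label{eq:uexp}
u(x_\gamma,\theta_t)=u_\gamma+\frac1{\sqrt m}\sum_\beta P_{t\beta}\ip{x_\gamma}{x_\beta}\,q_{\gamma\beta}+O_M(m^{-1}).
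\end{equation}

(a) Let $\widehat W$ be the noisy matrix, and set
\[
\widehat S_{\beta\alpha}=\sqrt m\;\phi_\alpha^\top\bigl(\widehat W-W^{[2]}_0\bigr)\psi_{\alpha\beta}.
\]
By~\eqref{eq:vexp}, $\phi_\alpha^\top v(x_\gamma,\theta_t)=\mathbf 1_{\alpha=\gamma}+O_M(m^{-1/2})$. By~\eqref{eq:uexp}, the number $\sqrt m\,\psi_{\alpha\beta}^\top u(x_\gamma,\theta_t)$ is $O_M(1)$ for every $\gamma$, and for $\gamma=\alpha$ it equals $P_{t\beta}\ip{x_\alpha}{x_\beta}+O_M(m^{-1/2})$. Substituting in~\eqref{eq:Delta},
\[
\sqrt m\;\phi_\alpha^\top\Delta_0\,\psi_{\alpha\beta}=\ip{x_\alpha}{x_\beta}\sum_tc_t(x_\alpha)P_{t\beta}+O_M(m^{-1/2})=\ip{x_\alpha}{x_\beta}S_{\beta\alpha}+O_M(m^{-1/2}).
\]
The noise adds a centered Gaussian of standard deviation $\tau\sqrt m\,\|\phi_\alpha\|\|\psi_{\alpha\beta}\|\lesssim L\tau\sqrt m$. A union bound over the $n^2$ pairs proves~\eqref{eq:noise}.

(b) Choose $C'$ so that the right side of~\eqref{eq:noise} is less than $M^{-3}/2$. Draw an arrow $\beta\to\alpha$ when $|\widehat S_{\beta\alpha}|\ge M^{-3}/2$. In a single pass, $S_{\beta\alpha}=0$ unless both inputs are used and $x_\beta$ comes first. So every arrow joins two used inputs and points forward in time. For consecutive inputs, $|\ip{x_\alpha}{x_\beta}S_{\beta\alpha}|\ge M^{-3}$, so their arrow is present. The run is therefore the unique longest directed path of this acyclic graph.

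(c) By~\eqref{eq:ap2}, each gradient in~\eqref{eq:run} is within $O_M(m^{-1/2})$ of its value at $\theta_0$. Both runs therefore end within $O_M(m^{-1/2})$ of the same point~\eqref{eq:lin}. The total variation distance between $\mathcal N(\theta,\tau^2I)$ and $\mathcal N(\theta',\tau^2I)$ is at most $\|\theta-\theta'\|/(2\tau)$, which gives the claim.
\end{proof}

\end{document}
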